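# A supporting hyperplane algorithm for convex MINLP with a near-optimal worst case for every linear and integer structure

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer approximation methods for convex mixed-integer nonlinear programming (MINLP) can need exponentially many mixed-integer linear programming (MILP) subproblems. This paper presents an algorithm that needs many only when the linear and integer part of the problem forces this in the worst case. Suppose that the linear part is bounded, that the nonlinear constraints involve $p$ variables confined to a ball of radius $R$, and that every point that is not accepted as approximately feasible can be cut off with margin $\varepsilon$. Let $\kappa\ge1$ be the number of hyperplanes needed to certify the optimal value when the nonlinear constraints are the worst possible for the given linear part and objective, but the hyperplanes are chosen with full knowledge of them. The algorithm terminates after at most $J(\kappa+1)+1$ MILPs, with at most one line search each, where
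$$J=O\big(\min\{p\ln(4R/\varepsilon),\,(R/\varepsilon)^2\}\big)$$
and $\kappa$ is measured at the tighter tolerance $\varepsilon/(4J+2)$. The MILPs have polynomially many auxiliary continuous variables per hyperplane and no additional integer variables. With $n$ integer variables, $\kappa$ can be replaced by $2^n$, giving $O(2^np\ln(4R/\varepsilon))$ iterations. For small $\varepsilon$ and $p\ge 2n$, no deterministic first-order method has a smaller worst-case order of oracle calls.

**Keywords** Convex MINLP · Extended supporting hyperplane (ESH) algorithm · Outer approximation · Iteration complexity · Inscribed ellipsoids · Hiding sets

## 1 Introduction

Many solvers for convex mixed-integer nonlinear programming (MINLP) solve a sequence of mixed-integer linear programming (MILP) relaxations. Outer approximation (OA) [9], the extended cutting plane (ECP) algorithm [20] and the extended supporting hyperplane (ESH) algorithm of Kronqvist, Lundell and Westerlund [14] differ mainly in where they generate the next hyperplane. A stated aim in [14] is to minimize the number of MILP subproblems. The convergence proof given there does not bound this number.

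The number can be large for two different reasons. The first is the method. ESH is a cutting plane method applied to a gauge function [18], and cutting plane methods of this kind can take exponentially many iterations even without integer variables [17]. The second is the problem. Hijazi, Bonami and Ouorou [10] gave an instance with $n$ binary variables for which $2^n$ hyperplanes are necessary, however they are chosen. It is natural to ask for a method that is slow only for the second reason.

In this paper such a method, the depth-constrained supporting hyperplane (DSH) algorithm, is presented. It keeps the objective function, the line search and the feasibility tolerance of ESH. The new feature is a convex depth constraint in the MILP, which is relaxed in $J$ steps. Here $J=O(\min\{p\ln(4R/\varepsilon),(R/\varepsilon)^2\})$, where $p$ is the number of variables in the nonlinear constraints, $R$ bounds their norm and $\varepsilon$ is the margin of the cuts.

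Fix the linear constraints, the integer restrictions, the objective and the interior point. For each convex set containing that point, count the hyperplanes in the smallest MILP relaxation that certifies the optimal value to the tolerance $\varepsilon/(4J+2)$. Let $\kappa\ge1$ be the largest such count. The following results are proven.

- The algorithm generates at most $J\kappa$ hyperplanes, without knowing $\kappa$. It also generates at most $J2^n$ hyperplanes, where $n$ is the number of integer variables (Theorem 2).
- If a restarted version needs $k\ge 8J$ iterations, then some convex set agrees with all boundary points and hyperplanes from the first quarter of the run and still requires more than $k/(4J)-1$ further hyperplanes (Theorem 3).
- For deterministic first-order methods and small $\varepsilon$, the factor $p\ln(4R/\varepsilon)$ cannot be improved in general (Theorem 4).

The closest earlier work is on oracle complexity. Basu and Oertel [4] cut at centerpoints, allow an arbitrary closed set of admissible points, and show that this strategy is best possible in a certain sense. With $n$ integer and $d\ge1$ continuous variables it takes $O(2^nd(n+d)\ell)$ oracle calls, where $\ell$ is a logarithmic accuracy term. The known lower bound is $\Omega(2^nd\ell)$ [2, 3]. A conjecture of Oertel would have removed a factor $d$ from the upper bound. It holds for sufficiently large sets [6], but has been disproved in its sharp form [21]. Centerpoints are also very hard to compute [2].

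Theorem 2 gives $O(2^n(n+d)\ell)$ calls and obtains each query point from one MILP. The models differ in two respects. In [3] the solution must be exactly feasible and Lipschitz continuity is needed only in the continuous variables. Here, as in [14], a feasibility tolerance is allowed, and a Lipschitz bound in all nonlinear variables is used.

Several ingredients are borrowed. Inscribed ellipsoids were introduced into continuous cutting plane methods by Tarasov, Khachiyan and Erlikh [19]. Centered and regularized MINLP subproblems are used in [12, 13]. Hiding sets are due to Kaibel and Weltge [11], and the parity argument is classical [7, 15]. The new observation is that the points generated at one level of depth always form a hiding set. A slow run therefore produces its own lower bound.

The algorithm and the main proof are given in Sect. 2. Implementation is treated in Sect. 3 and lower bounds in Sect. 4. Open questions and conclusions follow in Sects. 5 and 6.

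## 2 The DSH algorithm

The problems considered are of the form
$$\text{minimize } c^Tx\quad\text{subject to}\quad x\in S,\quad Px\in C. \tag{P-MINLP}$$
Here $S=\{x\in L\mid x_i\in\mathbb Z\ \ \forall i\in I_{\mathbb Z}\}$, where $L\subset\mathbb R^N$ is a bounded polyhedron and $n=|I_{\mathbb Z}|$. The linear map $P:\mathbb R^N\to\mathbb R^p$ selects the variables that occur in nonlinear constraints, and
$$C=\{y\in Z\mid F(y)\le0\},$$
where $F$ is the pointwise maximum of the convex constraint functions. The set $Z$ is a known polytope containing $PL$, e.g., the box of variable bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B$ is its closed unit ball. It is assumed that $Z\subseteq RB$ and that $F$ is convex on a neighborhood of $Z$, with subgradients of norm at most $G$ on $Z$. Differentiability is not required.

The steps are summarized in Algorithm 1 and explained in the following subsections.

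> **Algorithm 1** Basic steps of the DSH algorithm
>
> 1. Choose a polytope $K_0\subseteq C$, e.g., an interior point. Set $H=\emptyset$ and $\theta=+\infty$.
> 2. For each level $j=0,1,\dots,J$:
>    - 2.1 Solve (P-MILP). If it is infeasible or its optimal value is at least $\theta$, end the level.
>    - 2.2 Apply the separation routine to $Px$, where $x$ is the solution obtained.
>    - 2.3 If $Px$ is accepted, set $\bar x=x$ and $\theta=c^Tx$, and end the level.
>    - 2.4 Otherwise add the cut to $H$ and return to Step 2.1.
> 3. If $\theta<\infty$, return $\bar x$. Otherwise report that (P-MINLP) is infeasible.

### 2.1 The NLP step and the line search

Fix $0<\varepsilon\le R$ and a constraint tolerance $\varepsilon_{\rm MILP}>0$. Given $y\in Z$, a *separation routine* either accepts $y$, which is allowed only if $F(y)\le\varepsilon_{\rm MILP}$, or returns a *cut* $(a,b)$ with
$$0<\|a\|\le1,\qquad a^Ty'\le b\ \ \forall y'\in C,\qquad a^Ty\ge b+\varepsilon. \tag{1}$$

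The line search of [14] is such a routine. Let $z\in Z$ be an interior point obtained from a nonlinear programming (NLP) problem, with $F(z)=-\tau<0$. If $F(y)>\varepsilon_{\rm MILP}$, find $y^\circ=z+\lambda(y-z)$ with $0<\lambda<1$ and $F(y^\circ)=0$. Take $\xi\in\partial F(y^\circ)$, and put $a=\xi/\|\xi\|$ and $b=a^Ty^\circ$. Convexity gives $\xi^T(y^\circ-z)\ge\tau$, and the Lipschitz bound gives $F(y)\le2GR(1-\lambda)$. Hence
$$a^Ty-b=\frac{1-\lambda}{\lambda}\,a^T(y^\circ-z)\ge\frac{\tau\,\varepsilon_{\rm MILP}}{2G^2R},$$
and $\varepsilon$ can be taken as the smaller of this number and $R$.

The ECP cut at $y$, divided by $G$, also satisfies (1), with $\varepsilon=\min\{R,\varepsilon_{\rm MILP}/G\}$. It needs one value and one subgradient of $F$. If that subgradient vanishes, then $C$ is empty and any sufficiently violated inequality may be returned.

The polytope $K_0$ records what is already known to lie in $C$. It is given by its vertices and may be empty.

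### 2.2 The depth sets

For each finite list $H$ of cuts, the algorithm uses compact convex sets $D_0(H),\dots,D_{J+1}(H)\subset\mathbb R^p$ with the following properties.

- **(D1)** $D_0(H)=D_1(H)=\emptyset$. The sets grow with $j$ and shrink when cuts are added to $H$.
- **(D2)** $D_J(H)$ contains every point of $RB$ that satisfies all cuts in $H$.
- **(D3)** Let $1\le j\le J$ and $0<\|a\|\le1$. If $w\in D_{j+1}(H)$, $a^Tw\ge b+\varepsilon/2$ and $w'\in D_{j+1}(H\cup\{(a,b)\})$, then $(w+w')/2\in D_{j-1}(H)$.

Property (D3) says that if a cut separates two points of equal depth, their midpoint was deeper before the cut was added. Two families are available, and the one with the smaller $J$ should be used.

*Ellipsoidal depth sets.* Put
$$q=1+\frac1{70p},\qquad J=1+\left\lceil\frac{\ln(4R/\varepsilon)}{\ln q}\right\rceil\le73\,p\ln\frac{4R}{\varepsilon},\qquad \rho_j=\frac\varepsilon2\,q^{J-j}.$$
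Let $\bar H$ consist of $H$ and the $2p$ inequalities $\pm w_l\le R$. Then $D_j(H)$ is the set of all $w$ for which there is a lower triangular matrix $T$ with nonnegative diagonal such that
$$\Big(\prod_{l=1}^pT_{ll}\Big)^{1/p}\ge\rho_j,\qquad a^Tw+\|T^Ta\|\le b+\frac\varepsilon2\quad\forall(a,b)\in\bar H. \tag{2}$$
Thus $w$ is the center of a large ellipsoid $w+TB$ inside the slightly relaxed polyhedron. The conditions (2) are jointly convex in $(w,T)$.

*Spherical depth sets.* Put $J=2+\lceil32R^2/\varepsilon^2\rceil\le35(R/\varepsilon)^2$ and
$$D_j(H)=\{w\mid \|w\|^2\le(j-2)\varepsilon^2/32,\ \ a^Tw\le b\ \ \forall(a,b)\in H\}. \tag{3}$$

### 2.3 The MILP step

Define
$$\delta=\frac{\varepsilon}{4J+2},\qquad \eta_j=2(J-j)\delta,$$
so that $\eta_j+\delta\le\varepsilon/2$ for $0\le j\le J$. Let
$$W_j(H)=\operatorname{conv}\big(K_0\cup D_j(H)\big)+\eta_jB.$$
The subproblem at level $j$ is
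$$\text{minimize } c^Tx\quad\text{subject to}\quad x\in S,\quad Px\in\Omega_j(H), \tag{P-MILP}$$
where $\Omega_j(H)$ is any polytope satisfying
$$W_j(H)\subseteq\Omega_j(H)\subseteq\operatorname{conv}\big(K_0\cup D_{j+1}(H)\big)+(\eta_j+\delta)B. \tag{4}$$
Lemma 4 gives a linear formulation of such a polytope, of polynomial size and with only continuous auxiliary variables.

### 2.4 The number of hyperplanes that cannot be avoided

For a compact convex set $K\subset\mathbb R^p$, let
$$v_\delta(K)=\min\{c^Tx\mid x\in S,\ Px\in K+\delta B\},$$
with the value $+\infty$ if there is no such point. A *$\delta$-certificate* for $K$ is a family of linear inequalities, valid for $K$, such that every $x\in S$ for which $Px$ satisfies them has $c^Tx\ge v_\delta(K)$.

An outer approximation method in the original variables has produced a $\delta$-certificate if it stops with an infeasible MILP, with an optimal MILP solution within distance $\delta$ of $K$, or with a zero optimality gap.

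Let $\kappa_\delta(K)$ be the size of a smallest $\delta$-certificate, and put
$$\kappa_\delta=\max\Big\{1,\ \sup_{K_0\subseteq K\subseteq Z}\kappa_\delta(K)\Big\}, \tag{5}$$
where $K$ ranges over nonempty compact convex sets. This number depends on $S$, $P$, $c$, $K_0$, $Z$ and $\delta$, but not otherwise on the nonlinear constraints.

**Remark 1** For a fixed integer assignment, the points $Px$ with $x\in S$ and $c^Tx<v_\delta(K)$ form a convex set at distance at least $\delta$ from $K$. One inequality removes this set, so $\kappa_\delta(K)$ is at most the number of integer assignments. Moreover, $\kappa_\delta$ is nondecreasing as $\delta$ decreases. It is therefore constant for small $\delta$. For every fixed structure and all sufficiently small $\varepsilon$, it follows that $\kappa_\delta=\kappa_\varepsilon$.

Call $I\subseteq I_{\mathbb Z}$ *$\delta$-sufficient* if, for every $x\in L$ whose coordinates in $I$ are integers, there is an $x'\in S$ with $c^Tx'\le c^Tx$ and $\|Px'-Px\|\le\delta$. The set $I_{\mathbb Z}$ is always $\delta$-sufficient.

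### 2.5 Examples

**Example 1** Let $S=\{0,1\}^n$ with $n\ge2$, let $P$ be the identity and $Z=[0,1]^n$, and let $K_0$ be the center of the cube. Following [10], let $K$ be the intersection of $Z$ with the ball of radius $\sqrt{n-1}/2$ around the center. If $\delta<(\sqrt n-\sqrt{n-1})/2$, a certificate must remove every vertex. The midpoint of any two vertices lies in $K$, so a valid inequality removes at most one. Hence $\kappa_\delta=2^n$.

**Example 2** Let $L=[0,1]^n$ with all variables binary, and suppose that all but $n_1$ columns of $P$ have norm at most $\delta/p$. Fix the $n_1$ exceptional variables at binary values, and fix $Px$. An optimal vertex of the resulting linear program has at most $p$ fractional coordinates. Rounding each of them without increasing the cost moves $Px$ by at most $\delta$. The exceptional variables are therefore $\delta$-sufficient, and Theorem 2 gives at most $J2^{n_1}$ hyperplanes. The algorithm does not need to know which variables are exceptional.

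### 2.6 Proof of convergence

Whichever way level $j$ ends, the first inclusion in (4) shows that the values of $H$ and $\theta$ at that time satisfy
$$x\in S,\quad Px\in W_j(H)\quad\Longrightarrow\quad c^Tx\ge\theta. \tag{6}$$

**Theorem 1** *Suppose that the depth sets satisfy (D2) and that Algorithm 1 terminates. If it returns $\bar x$, then $\bar x\in S$, $F(P\bar x)\le\varepsilon_{\rm MILP}$, and $c^T\bar x\le c^Tx$ for every feasible solution $x$ of (P-MINLP). If it reports infeasibility, then (P-MINLP) is infeasible.*

*Proof* All cuts are valid for $C$, so $C\subseteq D_J(H)\subseteq W_J(H)$ by (D2). By (6) with $j=J$, every feasible solution has objective value at least the final $\theta$. If $\theta$ is finite, it is the objective value of the accepted point $\bar x$. □

Three lemmas are needed to bound the number of iterations.

**Lemma 1** *The ellipsoidal and the spherical depth sets satisfy (D1)–(D3).*

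*Proof* For the spherical sets, (D1) and (D2) are immediate. In (D3), the midpoint satisfies the cuts in $H$, and $\|w-w'\|\ge a^T(w-w')\ge\varepsilon/2$. Therefore
$$\Big\|\frac{w+w'}2\Big\|^2=\frac{\|w\|^2+\|w'\|^2}2-\frac{\|w-w'\|^2}4\le\frac{(j-1)\varepsilon^2}{32}-\frac{\varepsilon^2}{16}=\frac{(j-3)\varepsilon^2}{32}.$$

Now consider the ellipsoidal sets. By the bound inequalities in $\bar H$, every row of $T$ has norm at most $R+\varepsilon/2<2R\le\rho_1$. Hence $D_0(H)=D_1(H)=\emptyset$, and the rest of (D1) is clear. Taking $T$ to be $\varepsilon/2$ times the identity proves (D2).

For (D3), let $T$ and $T'$ be matrices for $w$ and $w'$ in (2), scaled down so that both have determinant $\rho_{j+1}^p$. An invertible linear change of coordinates preserves containment and ratios of volumes. It may therefore be assumed that $T'T'^T$ is the identity matrix $E$ and that $TT^T=\Sigma^2$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ is positive definite with $\det\Sigma=1$.

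Put $\bar w=(w+w')/2$ and $v=(w-w')/2$. In the new coordinates,
$$a^Tw'+\|a\|\le b+\varepsilon/2\le a^Tw.$$
Since $a\neq0$, this gives $\|v\|\ge1/2$.

Let $(u,\beta)$ be any inequality in $\bar H$. Write
$$s=\beta+\frac\varepsilon2-u^T\bar w,\qquad \alpha=\frac{\|\Sigma u\|+\|u\|}2,\qquad \gamma=\frac{\|\Sigma u\|-\|u\|}2.$$
Both ellipsoids satisfy the relaxed inequality, so
$$s\ge\max\{\|\Sigma u\|+u^Tv,\ \|u\|-u^Tv\}=\alpha+|u^Tv+\gamma|. \tag{7}$$

Suppose first that some $\sigma_l\ge2$, and let $M=(E+\Sigma)/2$. Then $s\ge\alpha\ge\|Mu\|$, and
$$\det M=\prod_{l=1}^p\frac{1+\sigma_l}{2\sqrt{\sigma_l}}\ge\frac3{2\sqrt2}>1.03.$$

Otherwise let $M=(\Sigma+\frac12vv^T)^{1/2}$. Since $\alpha^2=\|u\|\,\|\Sigma u\|+\gamma^2$, inequality (7) gives
$$s^2\ge\|u\|\,\|\Sigma u\|+\gamma^2+(u^Tv+\gamma)^2\ge u^T\Sigma u+\tfrac12(u^Tv)^2=\|Mu\|^2.$$
All $\sigma_l$ are now less than 2, so
$$\det M=\big(1+\tfrac12v^T\Sigma^{-1}v\big)^{1/2}\ge(17/16)^{1/2}>1.03.$$

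In either case $M$ does not depend on $(u,\beta)$. The ellipsoid $\bar w+MB$ thus satisfies every relaxed inequality in $\bar H$. Its volume exceeds that of the two original ellipsoids by a factor greater than $1.03>e^{1/35}\ge q^{2p}$. In the original coordinates, a Cholesky factor represents it by a lower triangular matrix of determinant at least $q^{2p}\rho_{j+1}^p=\rho_{j-1}^p$. Hence $\bar w\in D_{j-1}(H)$. □

For $1\le j\le J$, let $H_j$ and $\theta_j$ be the values of $H$ and $\theta$ at the start of level $j$, and define
$$K_j=Z\cap\Big(\operatorname{conv}\big(K_0\cup D_{j-1}(H_j)\big)+(\eta_j+\delta)B\Big). \tag{8}$$
This set is compact and convex, and $K_0\subseteq K_j\subseteq Z$. The next lemma shows that the points rejected at level $j$ are hidden from each other by $K_j$.

**Lemma 2** *No cut is generated at level 0. Let $j\ge1$, and let $x^1,\dots,x^m$ be the first $m$ solutions rejected at level $j$. Then*

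1. *$c^Tx^i<v_\delta(K_j)$ for every $i$;*
2. *the segment $[Px^i,Px^l]$ meets $K_j$ whenever $i\ne l$.*

*Proof* At level 0, (D1) and (4) give $Px\in K_0+(\varepsilon/2)B$. Since $K_0\subseteq C$, no cut satisfying (1) exists at such a point.

Let $j\ge1$. Since $\eta_j+2\delta=\eta_{j-1}$, we have $K_j+\delta B\subseteq W_{j-1}(H_j)$. Property (6) for level $j-1$ gives $v_\delta(K_j)\ge\theta_j$. Every rejected solution has $c^Tx^i<\theta_j$, which proves the first claim.

Write $y^i=Px^i$, and let $(a_i,b_i)$ be the cut generated at $y^i$. By (4),
$$y^i=(1-\mu_i)k^i+\mu_iw^i+e^i,$$
where $\mu_i\in[0,1]$, $k^i\in K_0$, $\|e^i\|\le\eta_j+\delta\le\varepsilon/2$, and $w^i\in D_{j+1}(H)$ for the list $H$ at that iteration. Terms with coefficient zero are omitted. The cut is valid for $K_0$, so (1) gives
$$\mu_i(a_i^Tw^i-b_i)\ge\varepsilon/2.$$
Thus $\mu_i>0$ and $a_i^Tw^i\ge b_i+\varepsilon/2$.

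Let $i<l$. By (D1), $w^i\in D_{j+1}(H_j)$ and $w^l\in D_{j+1}(H_j\cup\{(a_i,b_i)\})$. By (D3), the point $\bar w=(w^i+w^l)/2$ belongs to $D_{j-1}(H_j)$. Finally,
$$\frac{\mu_ly^i+\mu_iy^l}{\mu_i+\mu_l}=\frac{\mu_l(1-\mu_i)k^i+\mu_i(1-\mu_l)k^l+2\mu_i\mu_l\bar w}{\mu_i+\mu_l}+\frac{\mu_le^i+\mu_ie^l}{\mu_i+\mu_l}.$$
The first term on the right is a convex combination of $k^i$, $k^l$ and $\bar w$. The second has norm at most $\eta_j+\delta$. The left-hand side lies on $[y^i,y^l]\subseteq Z$, and hence in $K_j$. □

The last lemma is a form of Doignon's theorem [7]. A direct proof is included.

**Lemma 3** *If $I$ is $\delta$-sufficient, then $m\le2^{|I|}$ in Lemma 2.*

*Proof* Suppose that $m>2^{|I|}$. For each pair $i<l$, choose $x^{il}\in[x^i,x^l]$ with $Px^{il}\in K_j$. Every point $x$ in the convex hull of the $x^{il}$ satisfies $x\in L$, $Px\in K_j$ and $c^Tx<v_\delta(K_j)$. Since $I$ is $\delta$-sufficient, the coordinates of $x$ in $I$ cannot all be integers. For $I=\emptyset$ this is already a contradiction.

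Otherwise let $U$ be the projection of this convex hull onto the coordinates in $I$. It is a nonempty polytope without integer points. The projections of $x^1,\dots,x^m$ are integer points whose pairwise segments meet $U$. Among all $m$-tuples of integer points with this property, choose $u^1,\dots,u^m$ minimizing $\sum_i\operatorname{dist}(u^i,U)$. The minimum exists because $U$ is bounded.

Two of the points, say $u^1$ and $u^2$, are congruent modulo 2. Their midpoint $u$ is an integer point, so $u\notin U$. The segment $[u^1,u^2]$ contains some $t\in U$, and after exchanging the two indices if necessary, $u$ lies strictly between $u^1$ and $t$. By convexity, $\operatorname{dist}(u,U)<\operatorname{dist}(u^1,U)$.

The segment $[u,u^2]$ contains $t$. If $[u,u^l]$ missed $U$ for some $l>2$, an affine function would be positive at $u$ and $u^l$ and negative on $U$. It would then be positive at $u^1$ as well, so $[u^1,u^l]$ would miss $U$, which is false. Thus $u^1$ can be replaced by $u$, contradicting minimality. □

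The main result now follows.

**Theorem 2** *Consider (P-MINLP) with $L$ bounded, $Z\subseteq RB$ and a separation routine satisfying (1), where $0<\varepsilon\le R$. Use the family of depth sets with the smaller $J$, so that*
$$J\le\min\{73\,p\ln(4R/\varepsilon),\ 35(R/\varepsilon)^2\},$$
*and let $\delta=\varepsilon/(4J+2)$. Then Algorithm 1 terminates with the conclusions of Theorem 1 after generating at most*
$$J\min\{\kappa_\delta,\ 2^n\}$$
*cuts. The number of MILPs solved is $J+1$ plus the number of cuts, and each MILP is followed by at most one call to the separation routine. The number $2^n$ can be replaced by $2^{|I|}$ for any $\delta$-sufficient set $I$.*

*Proof* Suppose that $m\ge2$ solutions are rejected at a level $j\ge1$. By the first claim of Lemma 2, a $\delta$-certificate for $K_j$ must cut off every $Px^i$. An inequality violated by two of these points is violated on the segment between them. By the second claim it cannot be valid for $K_j$. Hence $m\le\kappa_\delta(K_j)\le\kappa_\delta$. The bound $m\le\kappa_\delta$ also holds for $m\le1$.

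Lemma 3 gives $m\le2^{|I|}$, and in particular $m\le2^n$. There are $J$ levels at which cuts can be generated, and each of the $J+1$ levels ends with one MILP that generates no cut. □

### 2.7 Instances with nonlinear objective function

A convex objective function can be moved to the constraints in the usual way, in which case its variables and the auxiliary objective variable count towards $p$. A convex quadratic objective can instead be kept in the subproblems. Theorems 1 and 2 then remain valid, since Lemma 3 uses only convexity of the objective and the other proofs use only its values.

## 3 Implementation of the algorithm

### 3.1 Linear formulation of the subproblems

**Lemma 4** *For both families of depth sets, some polytope $\Omega_j(H)$ satisfying (4) is the projection of a linear system whose size is polynomial in $p$, $J$, $|H|$ and the number of vertices of $K_0$.*

*Proof* Let $\nu=1/(4J)$. Norm constraints are linearized by a simple variant of the construction in [5]. Choose $O(p/\nu)$ rational points $(\alpha,\beta)$ on the unit circle such that every unit vector is within the angle $\nu/p$ of one of them. Replace $\|u\|\le s$ by
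$$s_0=0,\qquad s_l\ge\alpha s_{l-1}+\beta u_l\quad\forall(\alpha,\beta),\ l=1,\dots,p,\qquad s_p\le s. \tag{9}$$
If $\|u\|\le s$, the partial norms of $u$ solve (9). Conversely, (9) implies $s\ge\cos^p(\nu/p)\|u\|\ge\|u\|/(1+\nu)$.

The next step is to describe a polytope $\tilde D$ with $D_j(H)\subseteq\tilde D\subseteq D_{j+1}(H)$. For $j\le1$, take $\tilde D=\emptyset$. For the other spherical sets, (9) suffices because $(1+\nu)^2(j-2)\le j-1$.

For the ellipsoidal sets, apply (9) to the norm constraints in (2). The bound inequalities then imply $0\le T_{ll}/\rho_j\le\Lambda:=4R/\varepsilon$. Choose consecutive powers $t_r=(1+\nu)^r$ whose range covers $[(e\Lambda)^{-p},\Lambda]$, and rational numbers $\lambda_r\in[\ln t_r,\ln t_r+\nu]$. Put
$$\psi(t)=\min_r\{\lambda_r+t/t_r-1\}.$$
This function is increasing, concave and piecewise linear. It satisfies $\psi(t)\ge\ln t$ for $t>0$, and $\psi(t)\le\ln t+2\nu$ on the covered interval. Replace the first condition in (2) by
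$$\sum_{l=1}^p\psi(T_{ll}/\rho_j)\ge0. \tag{10}$$

Every solution of (2) remains feasible. Conversely, if one argument in (10) were below $(e\Lambda)^{-p}$, the sum would be at most $-p\ln(e\Lambda)+(p-1)\ln\Lambda+2p\nu<0$. All arguments therefore lie in the covered interval, and the geometric mean of the $T_{ll}$ is at least $e^{-2\nu}\rho_j$. Since $J\ge70p$, we have $3\nu\le1/(71p)\le\ln q$. Hence $T/(1+\nu)$ satisfies (2) with $\rho_{j+1}$ in place of $\rho_j$, as required.

The set $\operatorname{conv}(K_0\cup\tilde D)$ is described by homogenizing the system for $\tilde D$, as in [1]. The homogenized bounds force $w=0$ when its weight is zero, so this is valid also if $\tilde D$ is empty. Finally, add a vector constrained by (9) with $s=\eta_j$. Since $(1+\nu)\eta_j\le\eta_j+\delta$, the result satisfies (4). □

### 3.2 Solution limits and solution pools

Optimality of a MILP solution is used only in (6). Lemma 2 applies to any rejected solution that is feasible for the current subproblem and has $c^Tx<\theta_j$. The bound on the number of cuts therefore remains valid under the solution limit strategy of [14], and optimality needs to be established only at the end of each level.

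The work within a level can also be done in parallel.

**Corollary 1** *Let $K_0=\emptyset$. At each level $j\ge1$, solve (P-MILP) once for each of the $2^n$ parity classes of the integer variables, using the list $H_j$. Separate the solutions with $c^Tx<\theta_j$, add all resulting cuts, and update $\bar x$ and $\theta$ from the best accepted solution, if any. After these $J$ rounds, the conclusions of Theorem 1 hold.*

*Proof* It suffices to prove (6) by induction. It holds at level 0 because $W_0$ is empty. At level $j$ it is clear for a class in which no solution was rejected.

Suppose that $x$ was rejected, and that after the round some $x'\in S$ in the same class has $Px'\in W_j(H)$ and $c^Tx'<\theta_j$. The calculation in Lemma 2, with both weights $\mu$ equal to 1, gives $P(x+x')/2\in K_j$. But $(x+x')/2$ belongs to $S$ and has objective value less than $\theta_j\le v_\delta(K_j)$, a contradiction. □

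### 3.3 Restarts

A line search gives a point of $C$ as well as a supporting hyperplane. Both can be used to narrow the class of sets in (5).

Run Algorithm 1 with the line search in stages $r=0,1,\dots$, allowing $2^r$ MILPs in stage $r$. If it has not terminated by the end of a stage, add all cuts to $Z$ and, through $P$, to $L$. Replace $K_0$ by its convex hull with all boundary points found, and start again from $H=\emptyset$ and $\theta=+\infty$. This does not change the feasible set of (P-MINLP).

**Theorem 3** *Under the assumptions of Theorem 2, the restarted algorithm terminates after $k<4J(2^n+1)$ MILPs. If $k\ge8J$, there is a stage, beginning after at least $\lfloor k/4\rfloor$ iterations, and a compact convex set $K$ with the following properties.*

1. *$K$ contains the initial set $K_0$, and every hyperplane generated before that stage supports $K$ at the boundary point where it was generated.*
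2. *With these hyperplanes already included in $L$, every $\delta$-certificate for $K$ has more than $k/(4J)-1$ further inequalities.*

*Proof* By Theorem 2, an unsuccessful stage $r$ satisfies
$$2^r\le J\big(\min\{\kappa_\delta^{(r)},2^n\}+1\big), \tag{11}$$
where $\kappa_\delta^{(r)}$ is (5) for the data at the start of that stage. The algorithm therefore terminates.

If no stage is unsuccessful, then $k\le1$. Otherwise let $r$ be the last unsuccessful stage. Then $k<2^{r+2}$, and (11) gives the first claim. Stage $r$ is preceded by $2^r-1\ge\lfloor k/4\rfloor$ iterations.

Inequality (11) also gives $\kappa_\delta^{(r)}>k/(4J)-1$. If $k\ge8J$, then $\kappa_\delta^{(r)}>1$, so this finite integer is attained by a set $K$ in (5). That set contains all earlier boundary points and satisfies all earlier cuts. □

### 3.4 Running time

It is shown in [22] that a rational MILP with $n$ integer variables can be solved deterministically in time $2^{O(n)}$ times a polynomial in its encoding length.

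**Corollary 2** *Suppose that $L$, $P$, $c$, $K_0$, $R$ and $\varepsilon$ are rational with total encoding length $\ell$. Suppose also that the separation routine runs in deterministic polynomial time and returns rational cuts whose encoding length is bounded by a fixed polynomial in $\ell$. With ellipsoidal depth sets, Algorithm 1 can be carried out in deterministic time $2^{O(n)}\operatorname{poly}(\ell)$, using $O(2^np\ln(4R/\varepsilon))$ separation calls.*

*Proof* The proof of Theorem 2 applies to the ellipsoidal family and bounds the number of calls and cuts. The coefficients in Lemma 4 can be chosen rational with polynomial encoding length. Each MILP therefore has $n$ integer variables and encoding length $2^{O(n)}\operatorname{poly}(\ell)$, and the result of [22] applies. □

## 4 Comparison with other methods

The sets $K_j$ are difficult also for methods that do not use MILP relaxations.

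**Proposition 1** *Suppose that Algorithm 1 generates $m\ge2$ cuts at level $j$. Consider a deterministic method that knows $S$, $P$, $c$, $K_0$ and $Z$, and accesses the convex set only through an oracle. The oracle may accept a point within distance $\delta$ of the set, and otherwise returns a violated valid inequality. The method must return an $x\in S$ with $Px$ within distance $\delta$ of the set and with objective value at most the optimum, or correctly report infeasibility. Then it makes at least $m$ oracle calls on the set $K_j$.*

*Proof* Each returned inequality cuts off at most one of the points $Px^i$ in Lemma 2. After fewer than $m$ calls, some $Px^i$ satisfies all of them. The same answers are then admissible for $K'=\operatorname{conv}(K_j\cup\{Px^i\})$. A correct output for $K_j$ either reports infeasibility or has objective value at least $v_\delta(K_j)>c^Tx^i$. Neither is correct for $K'$. □

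It remains to show that the factor $p\ln(4R/\varepsilon)$ is necessary. The following proof combines the resisting oracle of Nemirovski and Yudin [16] with the transfer argument of [3]. It is included so that both bounds are stated in the same model.

**Theorem 4** *Let $d\ge1$, $p=n+d$, $R=\sqrt p$ and $0<\varepsilon\le(32p)^{-2}$. Put $Z=[0,1]^n\times[-1,1]^d$ and $S=\{0,1\}^n\times[-1,1]^d$. Consider a deterministic method that receives values and subgradients of a convex 1-Lipschitz function $F$ at points of $Z$. Suppose that it always returns an $x\in S$ with $F(x)\le\varepsilon$ or correctly reports that $F>0$ on $S$. Then in the worst case it makes at least*
$$\tfrac18\,2^nd\log_2(R/\varepsilon)$$
*oracle calls.*

*Proof* Let $t_*$ be the number of integers $t\ge0$ with $16^{-t}/32>\varepsilon\sqrt p$. The assumption on $\varepsilon$ gives $t_*\ge\frac18\log_2(R/\varepsilon)$. Put $\omega=16^{-(t_*-1)}/32>\varepsilon\sqrt p$.

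First consider the continuous variables. Let $h_t=4^{-t}$, $w^0=0$ and $w^{t+1}=w^t-\frac12h_t\sigma^t$, where the signs $\sigma^t\in\{\pm1\}^d$ are chosen below. Define
$$f_t(w)=\frac{h_t}8\Big(\|w-w^{t+1}\|_\infty-\frac{h_t}4\Big),\qquad f=\max_{0\le t<t_*}f_t.$$
For $t'\ge t$ we have $\|w^{t'+1}-w^{t+1}\|_\infty\le h_t/6$. Hence $f(w^{t_*})\le0$. Also, $w^{t_*}\in[-1,1]^d$ and $f\le1/4$ on this cube.

Divide the first $dt_*$ queries into phases of $d$ queries. At a query $w$ in phase $t$, choose a coordinate $i$ maximizing $|w_i-w_i^t|$ among those whose sign is not yet fixed. Let $\sigma_i^t$ be the sign of $w_i-w_i^t$, with either choice at zero. Whatever the remaining signs are, $r=\|w-w^{t+1}\|_\infty$ is attained at a fixed coordinate, and $r\ge h_t/2$. Thus $f_t(w)\ge\omega$, and for $t'>t$,
$$f_{t'}(w)\le\frac{h_t}{32}\Big(r+\frac{h_t}6\Big)\le\frac{h_t}8\Big(r-\frac{h_t}4\Big)=f_t(w).$$
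The signs already fixed therefore determine $f(w)$ and a subgradient. The first $dt_*$ answers are consistent with both $f$ and its truncation $\max\{f,\omega\}$.

Now run one copy of this oracle for each $u\in\{0,1\}^n$, and denote its function, truncated or not, by $f^u$. Let
$$\Delta_u(v)=\sum_{l:u_l=0}v_l+\sum_{l:u_l=1}(1-v_l),\qquad F(v,w)=\frac1{\sqrt p}\max\Big\{-\frac14,\ \max_u\big(f^u(w)-\Delta_u(v)\big)\Big\}.$$
This function is convex and 1-Lipschitz. At a point of $Z$, at most one $u$ has $\Delta_u(v)<1/2$, and the terms for all other $u$ are at most $-1/4$. Each query to $F$ can thus be answered with at most one query to one copy. A copy that has answered $dt_*$ queries is committed to its truncation.

After fewer than $2^ndt_*$ queries, some copy is uncommitted. If all copies are truncated, then $F>\varepsilon$ on $S$, so a method that stops at this time must report that $F>0$ on $S$. The same answers arise if the uncommitted copy is not truncated, and the report is then false. □

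For this structure, with $P$ the identity, $c=0$ and $K_0=\emptyset$, Remark 1 gives $\kappa_\delta\le2^n$. If $d\ge n$, the lower bound is $\Omega(2^np\ln(4R/\varepsilon))$. Algorithm 1 with ECP cuts makes at most one oracle call per iteration, so both bounds in Theorem 2 are then optimal up to an absolute constant.

## 5 Future work

The comparison in Theorem 2 is with the worst convex set compatible with the known data, and not with the smallest certificate for $C$ itself. It also uses the tolerance $\varepsilon/(4J+2)$. By Remark 1 the change of tolerance is immaterial for sufficiently small $\varepsilon$, but it would be useful to know whether a constant multiple of $\varepsilon$ always suffices for a method of this type.

No numerical experiments have been made. The subproblems are larger than those of ESH, and the constants have not been optimized. An implementation should probably skip levels adaptively and pass the conic constraints directly to the subsolver.

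## 6 Conclusions

A supporting hyperplane algorithm for bounded convex MINLP problems with a feasibility tolerance has been presented. For every linear and integer structure, its number of MILP iterations is within a factor $O(\min\{p\ln(4R/\varepsilon),(R/\varepsilon)^2\})$ of the number of hyperplanes that the structure can make unavoidable at the tolerance $\varepsilon/(4J+2)$. In particular, $O(2^np\ln(4R/\varepsilon))$ MILPs and line searches always suffice. Both bounds follow from one property of the depth constraint: the solutions rejected at each level form a hiding set for a convex set determined by the preceding level.
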